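# Making Unknown Dynamics (Almost) as Easy as Known: A Short Proof of Fast Rates for Non-Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simchowitz (2020) showed that the DRC-ONS algorithm controls an unknown, partially observed linear system with $\widetilde O(\sqrt T)$ regret under adversarial disturbances and strongly convex costs. For a known system, the regret is polylogarithmic. The proof for unknown systems rests on a long analysis of inexact gradients, built around a blocking argument. We give a short proof of both rates for the same algorithm, with neither ingredient. Our proof applies one error-free regret inequality to the estimated model, and a curvature term in that inequality pays for the modeling error. For unknown systems, it also removes the smoothness assumption and improves the dependence on problem parameters. The only result we import is the standard singular value bound for Gaussian matrices.

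## 1 Introduction

In non-stochastic control, a learner steers a linear system whose disturbances and costs are chosen by an adversary, and competes with the best linear controller in hindsight. When the dynamics are unknown, regret of order $\sqrt T$ is unavoidable even for Gaussian noise and a fixed quadratic cost (Simchowitz and Foster, 2020). The main theorem of Simchowitz (2020), cited below as [S20], is that this rate remains attainable for adversarial noise and changing strongly convex costs.

The difficulty is to show that a model error of size $\epsilon$ adds only $T\epsilon^2$ to the regret, where a Lipschitz argument gives $T\epsilon$. This paper proves that fact directly, by comparing trajectories.

**Our Setting.** The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t,\qquad x_1=0,$$
where $(w_t,e_t)$ are fixed in advance by an adversary. In round $t$, the learner sees $y_t\in\mathbb R^{d_y}$, picks $u_t\in\mathbb R^{d_u}$, and is then shown a cost $\ell_t$. Write $v_t=[y_t;u_t]$, and let $v^\pi_t$ be the pair that a policy $\pi$ would generate under the same disturbances. For a horizon $T\ge2$ and a benchmark class $\Pi$,
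$$\mathrm{ControlReg}_T(\Pi):=\sum_{t=1}^T\ell_t(v_t)-\inf_{\pi\in\Pi}\sum_{t=1}^T\ell_t(v^\pi_t).$$

**Assumption 1.** Each $\ell_t$ is differentiable and $\alpha$-strongly convex. For some $L\ge\max\{1,\alpha\}$ and all $v$,
$$0\le\ell_t(v)\le L\max\{1,\|v\|^2\},\qquad\|\nabla\ell_t(v)\|\le L\max\{1,\|v\|\}.$$

### 1.1 Our Contributions

We reprove both control guarantees of [S20], keeping its algorithm, its estimator and its benchmark of linear dynamic controllers.

**Theorem 3.1 (informal).** *With known dynamics, DRC-ONS has $O(\log^3T)$ regret.*

**Theorem 3.2 (informal).** *With unknown dynamics, DRC-ONS preceded by least squares has $\widetilde O(\sqrt T)$ regret with high probability, even if the costs are not smooth.*

**Technical Contributions.** The proof of Theorem 3.2 combines three observations.

1. *The learner runs exactly in its own model.* Its estimate of the nominal trajectory is defined so that the model reproduces what it observes. A regret bound for exact losses therefore applies, and no gradient errors arise.
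2. *That bound has curvature to spare.* It retains a term $-\frac\alpha4\|v-\bar v\|_2^2$, where $\bar v$ is the comparator's trajectory in the model (Theorem 2.1).
3. *The modeling error is controlled by the same distance.* For a suitable comparator, $\|\bar v-v^\pi\|_2=O(\epsilon\|v-\bar v\|_2+\epsilon^2\sqrt T)$. This follows from one convolution identity and the fact that the exogenous input $u_t-Ky_t$ can be read off from $v_t$.

Up to logarithmic terms and the cost of exploration, the regret is then at most
$$O(\epsilon\sqrt T)\,\|v-\bar v\|_2-\Omega(\alpha)\,\|v-\bar v\|_2^2+O(T\epsilon^2)\le O(T\epsilon^2).$$
This argument is Proposition 5.2. It replaces the ten lemmas of Section 5 of [S20], their proofs in its Appendix F, and the unknown-system reduction in its Appendix D. The Fourier-analytic proof of invertibility is also replaced, by a one-line identity.

### 1.2 Prior Work

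Agarwal et al. (2019a) introduced non-stochastic control and reduced it to online learning with memory (Anava et al., 2015). Before [S20], fast rates required a stochastic component in the noise (Agarwal et al., 2019b; Simchowitz et al., 2020) or a fixed quadratic cost (Foster and Simchowitz, 2020). Later work treats bandit feedback (Suggala et al., 2024; Sun and Lu, 2024) and general policy classes for known systems (Xu, 2026). We know of no shorter proof of the unknown-system theorem in this literature.

Several ingredients of our proof are borrowed.

- The algorithm is from [S20], as is the idea of bounding movement by two log-determinant potentials. Section 4 condenses that argument, which builds on Hazan et al. (2007).
- Observation 1 is the analogue of the simulation lemma that Hazan et al. (2020) use to obtain $T^{2/3}$ regret.
- Simchowitz et al. (2020) introduced the device of enlarging the controller class to hold a corrected comparator, and of paying for the residual error with a negative regret term. [S20] uses it too.
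- The accuracy of least squares under oblivious noise is due to Simchowitz et al. (2019). We include a short proof of the case we need.

What is new is to take the negative term between *trajectories of the estimated model*. In that form it comes free with the exact analysis, and it matches the error to be paid for. In [S20], each iterate's error is measured through several different matrices, and the blocking argument is needed to compare these measurements.

### 1.3 Organization and Notation

Section 2 states the online learning bound, and Section 3 states the control results. Sections 4 and 5 prove them. Appendix A covers dynamic stabilizing controllers.

We write $a\lesssim b$ or $a=O(b)$ in formal statements when $a$ is at most a universal constant times $b$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|z\|_\Lambda^2=z^\top\Lambda z$. A *signal* $s=(s_t)$ vanishes for $t\le0$, and we set $\|s\|_2^2=\sum_{t\le T}\|s_t\|^2$ and $\|s\|_\infty=\max_{t\le T}\|s_t\|$.

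An *operator* $G=(G^{[i]})_{i\ge0}$ acts by $(Gs)_t=\sum_iG^{[i]}s_{t-i}$, and products of operators are convolutions. Its truncation to lags $0,\dots,n$ is $G^{[0:n]}$, and
$$\|G\|_1=\sum_{i\ge0}\|G^{[i]}\|,\qquad\mathrm{tail}_n(G)=\sum_{i>n}\|G^{[i]}\|.$$
We freely use $\|GG'\|_1\le\|G\|_1\|G'\|_1$ and $\|Gs\|_r\le\|G\|_1\|s\|_r$ for $r\in\{2,\infty\}$.

## 2 A Curvature Bound for OCO with Affine Memory

### 2.1 The setting

Fix a compact convex set $\mathcal C\subset\mathbb R^d$ containing $0$, and an operator $G$ supported on lags $0,\dots,h$, with $h\ge1$. In each of at most $T$ rounds, the learner picks $z_t\in\mathcal C$ and receives a cost $\ell_t$, a vector $b_t$ and a matrix $Y_t$. We set $Y_t=0$ for $t\le0$, and define
$$q_t:=b_t+\sum_{i=0}^hG^{[i]}Y_{t-i}z_{t-i},\qquad H_t:=\sum_{i=0}^hG^{[i]}Y_{t-i},\qquad q_t(z):=b_t+H_tz.$$
The learner pays $\ell_t(q_t)$, while a fixed comparator $z$ pays $\ell_t(q_t(z))$.

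### 2.2 The Semi-ONS algorithm

Semi-ONS [S20] starts at $z_1=0$. With $\nabla_t=H_t^\top\nabla\ell_t(q_t(z_t))$, it updates
$$\Lambda_t=\lambda I+\sum_{s\le t}H_s^\top H_s,\qquad z_{t+1}=\arg\min_{z\in\mathcal C}\big\|z-(z_t-\eta\Lambda_t^{-1}\nabla_t)\big\|_{\Lambda_t}.$$

### 2.3 Guarantee for Semi-ONS

For $\kappa\in(0,1]$, call $G$ *$\kappa$-invertible* if $\sum_{t\ge1}\|(Gs)_t\|^2\ge\kappa\sum_{t\ge1}\|s_t\|^2$ for every finitely supported signal $s$.

**Theorem 2.1.** *Let Assumption 1 hold, and let $G$ be $\kappa$-invertible. Suppose that $g,W\ge1$ and $R_Y>0$ satisfy*
$$\|G\|_1\le g,\qquad\|Y_t\|\le R_Y,\qquad\|b_t\|+g\|Y_sz\|\le W\qquad\text{for all }s,t\text{ and }z\in\mathcal C.$$
*Take $\eta=2/\alpha$ and $\lambda=(h+1)g^2R_Y^2$. Then, for every $z\in\mathcal C$,*
$$\sum_t\Big[\ell_t(q_t)-\ell_t(q_t(z))+\frac\alpha4\|q_t-q_t(z)\|^2\Big]\le\frac{\alpha\lambda}4\|z\|^2+\frac{5ghL^2W^2}{\alpha\sqrt\kappa}\,d\log(1+T).\tag{2.1}$$

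The statement is deterministic. In particular, $b_t$ and $Y_t$ may depend on the learner's past choices, and $z$ may depend on the whole run.

## 3 From Affine Memory to Online Control

### 3.1 Preliminaries and Assumptions

The learner is given a matrix $K$ for which $A+BKC$ is stable. It plays $u_t=Ky_t+a_t$, and we call $a_t$ the *exogenous input*. Let $v^K=[y^K;u^K]$ be the nominal trajectory, obtained when $a\equiv0$. By linearity,
$$v=v^K+Ga,\qquad G^{[0]}=\begin{bmatrix}0\\I\end{bmatrix},\qquad G^{[i]}=\begin{bmatrix}C\\KC\end{bmatrix}(A+BKC)^{i-1}B\quad(i\ge1).\tag{3.1}$$
Put $P=[-K,\ I]$ and $k=1+\|K\|$. Directly from these definitions,
$$Pv_t=a_t,\qquad PG=PG^{[0:h]}=I\ \text{ for every }h,\qquad\|P\|\le k.\tag{3.2}$$
Thus $G$ and all its truncations are $k^{-2}$-invertible.

**Assumption 2.** For some $c,R\ge1$ and $\rho\in(0,1)$, we have $\|G^{[i]}\|\le c\rho^i$ for all $i$, and $\|v^K\|_\infty\le R$.

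**Benchmark Class.** A linear dynamic controller $\pi$ has an internal state $s_t$, with $s_1=0$. It follows $s_{t+1}=A_\pi s_t+B_\pi y_t$ and $u_t=C_\pi s_t+D_\pi y_t$. Set
$$A_{\rm cl}=\begin{bmatrix}A+BD_\pi C&BC_\pi\\B_\pi C&A_\pi\end{bmatrix},\quad B_{\rm cl}=\begin{bmatrix}BD_\pi&-B\\B_\pi&0\end{bmatrix},\quad C_{\rm cl}=\big[(D_\pi-K)C,\ \ C_\pi\big].$$
As in [S20], the class $\Pi_\star$ consists of those $\pi$ with $\|D_\pi\|\le c$ and $\|C_{\rm cl}A_{\rm cl}^{i-1}B_{\rm cl}\|\le c\rho^i$ for $i\ge1$. Our $(c,\rho,R)$ are the $(c_\star,\rho_\star,R_{\rm nat})$ of that paper.

Let $a^\pi=u^\pi-Ky^\pi$ and $\xi_t=[x^\pi_t-x^K_t;s_t]$. Subtracting the nominal dynamics gives
$$\xi_{t+1}=A_{\rm cl}\xi_t+B_{\rm cl}[I;K]y^K_t,\qquad a^\pi_t=C_{\rm cl}\xi_t+(D_\pi-K)y^K_t.$$
Hence each $\pi\in\Pi_\star$ has an operator $M_\pi$ with $\|M_\pi^{[i]}\|\le kc\rho^i$ and
$$a^\pi=M_\pi y^K,\qquad v^\pi=v^K+Ga^\pi.\tag{3.3}$$
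Define $R_G=c/(1-\rho)$, $R_\star=kR_G$ and $h=\lceil(\log T)/(1-\rho)\rceil$. Since $\rho^h\le1/T$,
$$\|G\|_1\le R_G,\quad\mathrm{tail}_h(G)\le R_G/T,\quad\|M_\pi\|_1\le R_\star,\quad\mathrm{tail}_h(M_\pi)\le R_\star/T.\tag{3.4}$$

### 3.2 The DRC-ONS algorithm and guarantees

Let $\mathcal C$ be the set of operators $M=(M^{[0]},\dots,M^{[m-1]})$, with $M^{[i]}\in\mathbb R^{d_u\times d_y}$ and $\|M\|_1\le R_M$. We identify $M$ with the vector $z$ of its $d=md_ud_y$ entries.

> **DRC-ONS** [S20].
>
> *Estimation.* If the system is known, take $N=0$ and $\widehat G=G$. Otherwise, play independent $a_t\sim\mathcal N(0,I)$ for $t\le N$. Set $\widehat G^{[0]}=G^{[0]}$ and $\widehat G^{[i]}=0$ for $i>h$. Choose the remaining blocks to minimize $\sum_{t=h+1}^N\|v_t-\sum_{i=1}^h\widehat G^{[i]}a_{t-i}\|^2$.
>
> *Control.* Start Semi-ONS on $\mathcal C$ with the operator $\widehat G^{[0:h]}$. In each round $t>N$:
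> 1. Compute $\hat v_t=[\hat y_t;\hat u_t]=[y_t;Ky_t]-\sum_{i\ge1}\widehat G^{[i]}a_{t-i}$.
> 2. Define $Y_t$ by $Y_tz=\sum_{0\le i<m,\ t-i>N}M^{[i]}\hat y_{t-i}$, and play $a_t=Y_tz_t$.
> 3. Pass $\ell_t$, $b_t=\hat v_t$ and $Y_t$ to Semi-ONS.

We use the parameters
$$m=3h+1,\qquad R_M=2R_\star,\qquad\eta=2/\alpha,\qquad\lambda=16(h+1)m(\gamma R_GR)^2.$$
Here $\gamma=1$ for a known system, and $\gamma=2\sqrt{d_y+d_u}+\sqrt{2\log(8T/\delta)}$ for an unknown one. Section 5.4 specifies $N$, as well as the parameters for short horizons.

**Theorem 3.1 (Known system).** *Under Assumptions 1 and 2, and even against an adaptive adversary,*
$$\mathrm{ControlReg}_T(\Pi_\star)\lesssim\log^3(1+T)\cdot\frac{c^5k^3}{(1-\rho)^7}\cdot d_ud_yR^2\cdot\frac{L^2}\alpha.$$

**Theorem 3.2 (Unknown system).** *Under Assumptions 1 and 2, for every $T\ge2$ and $\delta\in(0,1/T)$, with probability at least $1-\delta$,*
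$$\mathrm{ControlReg}_T(\Pi_\star)\lesssim\sqrt T\log^2(1+T)\cdot\frac{c^6k^4}{(1-\rho)^8}\cdot\Big(d_ud_y+\log\frac1\delta\Big)R^3\cdot\frac{L^{3/2}}{\alpha^{1/2}}.$$

### 3.3 Discussion of Results

Theorem 3.2 of [S20] assumes in addition that $\nabla^2\ell_t\preceq LI$. Its bound is
$$\sqrt T\log^3(1+T)\cdot\frac{c^8k^5}{(1-\rho)^{10}}\cdot d_y(d_u+d_y)\log\frac1\delta\cdot R^5\cdot\frac{L^2}\alpha.$$
Up to a universal constant, each of our factors is at most the corresponding factor here. Our Theorem 3.2 therefore implies that theorem.

For known systems, the main text of [S20] prints the factor $(1-\rho)^{-5}\log^4(1+T)$. Its complete statement (Theorem 3.1a) and its proof instead give $(1-\rho_K)^{-5}(1-\rho_\star)^{-3}\log^4(1+T)$, which has exponent $8$ when the two decay rates agree. Our Theorem 3.1 improves on this proved bound. We do not establish the printed exponent $5$.

The approximate-loss bound and the movement lower bound of [S20] (its Theorems 2.2 and 2.3) are not needed here, and we do not reprove them.

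## 4 Proof of the Curvature Bound (Theorem 2.1)

### 4.1 Two potential bounds

Let $S=d\log(1+T)$. Suppose that $\|X_t\|^2\le\beta$, and let $\Sigma_t=\beta I+\sum_{s\le t}X_s^\top X_s$. Applying $1-x\le-\log x$ to the eigenvalues of $\Sigma_t^{-1}\Sigma_{t-1}$ gives
$$\sum_t\|X_t\Sigma_t^{-1/2}\|^2\le\sum_t\mathrm{tr}(I-\Sigma_t^{-1}\Sigma_{t-1})\le\sum_t\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}}\le S.\tag{4.1}$$

Fix $t$ and $\zeta\in\mathbb R^d$, and apply $G$ to the signal $(Y_1\zeta,\dots,Y_t\zeta,0,\dots)$. The output is $H_s\zeta$ at times $s\le t$. At most $h$ later entries are nonzero, and each has norm at most $gR_Y\|\zeta\|$. Invertibility and the choice of $\lambda$ therefore give
$$\kappa\Big(R_Y^2I+\sum_{s\le t}Y_s^\top Y_s\Big)\preceq\Lambda_t.$$

Set $\sigma_t=\|\Lambda_t^{-1/2}\nabla_t\|$ and $\mu_t=\|Y_t\Lambda_t^{-1/2}\|$. All the points $q_t$ and $q_t(z)$ lie in the ball of radius $W$, on which $\|\nabla\ell_t\|\le LW$. Using (4.1) with $X_t=H_t$ and then with $X_t=Y_t$,
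$$\sum_t\sigma_t^2\le L^2W^2S,\qquad\sum_t\mu_t^2\le S/\kappa.\tag{4.2}$$

### 4.2 Regret without memory

Fix $z\in\mathcal C$, and let $\Phi_t(q)=\ell_t(q)-\ell_t(q_t(z))+\frac\alpha4\|q-q_t(z)\|^2$. Our goal is to bound $\sum_t\Phi_t(q_t)$. Projection is nonexpansive, so
$$\|z_{t+1}-z\|_{\Lambda_t}^2\le\|z_t-z\|_{\Lambda_{t-1}}^2+\|H_t(z_t-z)\|^2-2\eta\langle\nabla_t,z_t-z\rangle+\eta^2\sigma_t^2.$$
Strong convexity gives $\Phi_t(q_t(z_t))\le\langle\nabla_t,z_t-z\rangle-\frac\alpha4\|H_t(z_t-z)\|^2$. Since $1/(2\eta)=\alpha/4$, telescoping yields
$$\sum_t\Phi_t(q_t(z_t))\le\frac{\alpha\lambda}4\|z\|^2+\frac{L^2W^2S}\alpha.\tag{4.3}$$

### 4.3 The cost of memory

Nonexpansiveness also gives $\|z_{t+1}-z_t\|_{\Lambda_t}\le\eta\sigma_t$. For $s\le t$ we have $\Lambda_s\preceq\Lambda_t$, and hence $\|Y_s(z_{t+1}-z_t)\|\le\eta\mu_s\sigma_t$. Now $q_t(z_t)-q_t=\sum_{i=1}^hG^{[i]}Y_{t-i}(z_t-z_{t-i})$. Expanding each difference into single steps and applying Cauchy–Schwarz with (4.2),
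$$\sum_t\|q_t(z_t)-q_t\|\le\eta\sum_{i=1}^h\|G^{[i]}\|\sum_{j=0}^{i-1}\sum_s\mu_s\sigma_{s+j}\le\frac{2ghLWS}{\alpha\sqrt\kappa}.$$
On the ball of radius $W$, the function $\Phi_t$ has Lipschitz constant at most $LW+\alpha W\le2LW$. Adding $2LW$ times the last display to (4.3) proves (2.1). ∎

## 5 Proof of the Control Bounds (Theorems 3.1 and 3.2)

Throughout this section, let
$$V=10R_GR_\star R,\qquad W=\gamma V,\qquad\mathfrak R=\frac{L^2}\alpha\,kh^2d_ud_yR_GV^2\log(1+T).$$
By (3.3) and (3.4), $\|v^\pi\|_\infty\le V$ for all $\pi\in\Pi_\star$.

Let $\Delta=G-\widehat G$, and let $\Delta_y$ consist of its first $d_y$ rows. The algorithm's estimate is $\hat v_t=v_t-(\widehat Ga)_t$. In the analysis, we use this formula to define $\hat v_t$ for $t\le N$ as well. Then, in every round,
$$v=\hat v+\widehat Ga,\qquad\hat v=v^K+\Delta a,\qquad\hat y=y^K+\Delta_ya.\tag{5.1}$$

### 5.1 Boundedness and the known system

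**Lemma 5.1.** *Suppose that $\|\Delta\|_1\le1/(4kR_\star)$, and that $\|a_t\|\le\gamma$ for $t\le N$. Then*
$$\|\hat v\|_\infty\le2\gamma R,\qquad\|a\|_\infty\le4\gamma R_\star R,\qquad\|v\|_\infty\le W.$$
*Moreover, Theorem 2.1 applies to rounds $N+1,\dots,T$ with this $W$, and the right side of (2.1) is $O(\gamma^2\mathfrak R)$.*

*Proof.* Suppose that the bound on $a_s$ holds for $s<t$. Since $\Delta^{[0]}=0$, (5.1) gives $\|\hat v_t\|\le R+\gamma R\le2\gamma R$. Therefore $\|Y_tz\|\le4\gamma R_\star R$ for all $z\in\mathcal C$, and $a_t$ obeys its bound in either phase. This completes the induction, and (3.1) then bounds $v$.

By (3.2) and $\|\Delta\|_1\le1/(2k)$, the operator $\widehat G^{[0:h]}$ is $(2k)^{-2}$-invertible. The other hypotheses of Theorem 2.1 hold with $g=2R_G$ and $R_Y=2\gamma R\sqrt m$, which match our choice of $\lambda$. To bound the right side of (2.1), use $\|z\|^2\le4d_uR_\star^2$, $m\le4h$ and $\alpha\le L$. ∎

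*Proof of Theorem 3.1.* Here $\Delta=0$, $N=0$ and $\gamma=1$. Given $\pi\in\Pi_\star$, take $z=M_\pi^{[0:h]}\in\mathcal C$. Then
$$q=v^K+G^{[0:h]}a,\qquad q(z)=v^K+G^{[0:h]}M_\pi^{[0:h]}y^K.$$
By (3.4), $\|q-v\|_\infty$ and $\|q(z)-v^\pi\|_\infty$ are both at most $V/T$. All four signals lie in the ball of radius $V$, where the costs are $LV$-Lipschitz. Lemma 5.1 thus bounds the regret by $O(\mathfrak R)+2LV^2\lesssim\mathfrak R$. Substituting $h$, $R_G$ and $R_\star$ gives the claim. ∎

### 5.2 Quadratic sensitivity to model error

**Proposition 5.2.** *Let $\widehat G$ be supported on lags $0,\dots,h$, with $\|\Delta\|_1\le\epsilon$, and let $\|a_t\|\le\gamma$ for $t\le N$. Suppose that $\epsilon^2\ge1/T$ and*
$$\theta:=5kR_GR_\star\epsilon\le\tfrac18\sqrt{\alpha/L}.$$
*Then*
$$\mathrm{ControlReg}_T(\Pi_\star)\lesssim\gamma^2\mathfrak R+LW^2(N+h)+\frac{L^2V^2}\alpha\,\theta^2T.$$

*Proof.* Lemma 5.1 applies, and $\epsilon R_\star\le1$. Fix $\pi\in\Pi_\star$.

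**Step 1: a corrected comparator.** If the learner's inputs were $a^\pi$, its estimate $\hat y$ would be $(I+\Delta_yM_\pi)y^K$. We undo this distortion to first order, by setting
$$Q=M_\pi-M_\pi\Delta_yM_\pi,\qquad\bar M=Q^{[0:3h]}.$$
Since $\|Q\|_1\le2R_\star$, we have $\bar M\in\mathcal C$. A lag above $3h$ in a triple product requires a lag above $h$ in one of the factors. As $\mathrm{tail}_h(\Delta_y)\le\mathrm{tail}_h(G)$, (3.4) gives $\|Q-\bar M\|_1\le4R_GR_\star^2/T$. Also, $Q(I+\Delta_yM_\pi)-M_\pi=-M_\pi(\Delta_yM_\pi)^2$. Hence
$$D:=\bar M(I+\Delta_yM_\pi)-M_\pi\quad\text{satisfies}\quad\|D\|_1\le R_\star^3\epsilon^2+\frac{8R_GR_\star^2}T\le9R_GR_\star^3\epsilon^2.\tag{5.2}$$

Let $\bar v=\hat v+\widehat G\bar M\hat y$ be the trajectory of $\bar M$ in the model. By Lemma 5.1, $\|\bar v\|_\infty\le W$. Define
$$E=\|v-\bar v\|_2,\qquad F=\|\bar v-v^\pi\|_2,\qquad Z=\theta V\sqrt T.$$

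**Step 2: regret inside the model.** Apply (2.1) with $z=\bar M$. For $t>N+4h$, the definitions of $q_t$ and $q_t(z)$ involve only rounds after $N$. Thus $q_t=v_t$ by (5.1), and $q_t(z)=\bar v_t$. In each earlier round, the summands of (2.1) and of the next display lie in $[-LW^2,2LW^2]$. Therefore
$$\sum_{t=1}^T\Big[\ell_t(v_t)-\ell_t(\bar v_t)+\frac\alpha4\|v_t-\bar v_t\|^2\Big]\lesssim\gamma^2\mathfrak R+LW^2(N+h).\tag{5.3}$$

**Step 3: the model trajectory is close to the true one.** Substitute $a=M_\pi y^K+(a-a^\pi)$ in (5.1), and write (3.3) as $v^\pi=v^K+\Delta a^\pi+\widehat GM_\pi y^K$. Subtracting,
$$\bar v-v^\pi=(\Delta+\widehat G\bar M\Delta_y)(a-a^\pi)+\widehat GDy^K.\tag{5.4}$$
The operator in parentheses has norm at most $\epsilon(1+4R_GR_\star)\le\theta/k$. By (3.2),
$$\|a-a^\pi\|_2=\|P(v-v^\pi)\|_2\le k(E+F).\tag{5.5}$$
By (5.2), $\|\widehat GDy^K\|_2\le18R_G^2R_\star^3R\epsilon^2\sqrt T\le\theta Z$. So (5.4) gives $F\le\theta(E+F+Z)$. Since $\theta\le1/2$,
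$$F\le2\theta(E+Z).\tag{5.6}$$

**Step 4: curvature pays for the difference.** We have $\|\nabla\ell_t(\bar v_t)\|\le L(V+\|\bar v_t-v^\pi_t\|)$. Using convexity and Cauchy–Schwarz, then (5.6) and $4L\theta^2\le\alpha/16$, and finally AM–GM,
$$\begin{aligned}\sum_{t=1}^T\big[\ell_t(\bar v_t)-\ell_t(v^\pi_t)\big]&\le LV\sqrt T\,F+LF^2\\&\le2LZ(E+Z)+\frac\alpha{16}(E+Z)^2\\&\le\frac\alpha8(E+Z)^2+\frac{16L^2Z^2}\alpha\ \le\ \frac\alpha4E^2+\frac{17L^2Z^2}\alpha.\end{aligned}$$
Add this to (5.3). The terms $\frac\alpha4E^2$ cancel, and the proposition follows. ∎

### 5.3 The estimation error

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). If $X$ is an $n_1\times n_2$ matrix of independent standard Gaussians and $r\ge0$, then with probability at least $1-2e^{-r^2/2}$,
$$\sqrt{n_1}-\sqrt{n_2}-r\le\|X\zeta\|\le\sqrt{n_1}+\sqrt{n_2}+r\qquad\text{for all unit vectors }\zeta.\tag{5.7}$$

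**Lemma 5.3.** *Let $N=h+(h+1)n\le T$, where $n\ge4h\gamma^2$, and let $\sqrt T\ge3R_G$. With probability at least $1-\delta$, we have $\|a_t\|\le\gamma$ for all $t\le N$, and $\|\Delta\|_1\le13\gamma Rh^{3/2}/\sqrt n$.*

*Proof.* Let $p=d_y+d_u$, $\phi_t=[a_{t-1};\dots;a_{t-h}]$ and $\Theta=[G^{[1]},\dots,G^{[h]}]$. Then
$$v_t=\Theta\phi_t+\nu_t+\tau_t,\qquad\nu_t=v^K_t+G^{[0]}a_t,\qquad\tau_t=\sum_{i>h}G^{[i]}a_{t-i}.$$
Split the rounds $h<t\le N$ into residue classes $j$ modulo $h+1$, each of size $n$. Let $X_j$, $A_j$ and $\Xi_j$ have rows $\phi_t^\top$, $a_t^\top$ and $\nu_t^\top$, for $t$ in class $j$.

Within a class, the windows $[t-h,t]$ are disjoint. Since $v^K$ is fixed in advance, $X_j$ is a standard Gaussian matrix independent of $\Xi_j$. As a function of $\Xi_j$, choose $U_j\in\mathbb R^{n\times p}$ with orthonormal columns whose span contains the columns of $\Xi_j$. Then $U_j^\top X_j$ is also standard Gaussian.

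Apply (5.7) with $r^2=2\log(8T/\delta)$ to every $a_t$ with $t\le N$, and to every $A_j$, $X_j$ and $U_j^\top X_j$. These are at most $4T$ matrices, so with probability at least $1-\delta$,
$$\|a_t\|\le\gamma,\qquad\|A_j\|\le2\sqrt n,\qquad X_j^\top X_j\succeq\tfrac n4I,\qquad\|U_j^\top X_j\|\le\gamma\sqrt h.$$
On this event $\|\Xi_j\|\le3R\sqrt n$, and hence $\|\Xi_j^\top X_j\|\le3\gamma R\sqrt{nh}$. Also $\|\tau_t\|\le\gamma R_G/T$.

Stack all rows $\phi_t^\top$, $\nu_t^\top$ and $\tau_t^\top$ into $X$, $\Xi$ and $\mathcal T$. Then $X^\top X\succeq\frac{(h+1)n}4I$, so
$$\|\widehat\Theta-\Theta\|\le\|\Xi^\top X\|\,\|(X^\top X)^{-1}\|+\|\mathcal T\|\,\|X(X^\top X)^{-1}\|\le12\gamma R\sqrt{h/n}+2\gamma R_G/T.$$
Finally, $\|\Delta\|_1\le h\|\widehat\Theta-\Theta\|+R_G/T$, and $3h\gamma R_G/T\le h\gamma/\sqrt n$. ∎

### 5.4 Concluding the bound

*Proof of Theorem 3.2.* Let $\Gamma=\sqrt{L/\alpha}\;kh^2R_GR_\star R$. After substituting $h$, $R_G$ and $R_\star$, the theorem follows from
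$$\mathrm{ControlReg}_T(\Pi_\star)\lesssim LV^2\,\Gamma\sqrt T\,\big(d_ud_y+\log(1/\delta)\big).\tag{5.8}$$
Note that $\gamma^2\lesssim d_ud_y+\log(1/\delta)$, because $\delta<1/T$.

If $\sqrt T<520^2\gamma^2\Gamma$, take $N=0$ and $R_M=0$, so that the algorithm plays $K$. Its regret is at most $LR^2T\lesssim LR^2\gamma^2\Gamma\sqrt T$, which gives (5.8).

Otherwise, take $n=\lceil\Gamma\sqrt T/h\rceil$ and $N=h+(h+1)n$. Then
$$N\le6\Gamma\sqrt T\le T,\qquad n\ge h\sqrt T\ge4h\gamma^2,\qquad\sqrt T\ge3R_G.$$
So Lemma 5.3 applies, with error $\epsilon=13\gamma Rh^{3/2}/\sqrt n\ge T^{-1/2}$. For this $\epsilon$,
$$\theta^2=65^2\,\frac\alpha L\cdot\frac{\gamma^2\Gamma^2}{hn}\le65^2\,\frac\alpha L\cdot\frac{\gamma^2\Gamma}{\sqrt T}\le\frac\alpha{64L}.$$
Proposition 5.2 now bounds the regret by $O(\gamma^2\mathfrak R+LV^2\gamma^2\Gamma\sqrt T)$. Since $\gamma^2\le\sqrt T/\Gamma$ and $\mathfrak R\lesssim LV^2\Gamma^2d_ud_y$, this gives (5.8). ∎

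## 6 Conclusion

Both fast rates of [S20] follow from a single regret inequality for exact losses, provided that it keeps its curvature term between trajectories. The true and estimated systems are compared through the identity (5.4), and their gradients are never compared. This is why smoothness plays no role.

**Future Work.** We have not tried to optimize the dependence on $1-\rho$ or on the dimensions, and it would be interesting to determine the sharp exponents.

## Appendix A: Extension to Dynamic Feedback

The appendices of [S20] replace $K$ by a dynamic stabilizing controller. Before choosing $a_t$, the learner then observes an auxiliary signal $\omega_t\in\mathbb R^{d_\omega}$. The setting is described by
$$v=v^{\rm nat}+Ga,\qquad\omega=\omega^{\rm nat}+G_\omega a,\qquad v^\pi=v^{\rm nat}+Ga^\pi,\qquad a^\pi=M_\pi\omega^{\rm nat},$$
where $G^{[0]}=[0;I]$ and $G_\omega^{[0]}=0$. The algorithm also estimates $G_\omega$, and builds $Y_t$ from $\hat\omega=\omega-\widehat G_\omega a$. As in [S20], the $\kappa$-invertibility of $G$ is now an assumption.

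Set $k=\kappa^{-1/2}$, and let $R\ge1$ bound the stacked signal $[v^{\rm nat};\omega^{\rm nat}]$. Choose $R_G,R_\star\ge1$ and $h\ge\log T$ so that (3.4) holds with $[G;G_\omega]$ in place of $G$. Replace $d_y$ by $d_\omega$ in $\mathfrak R$, and by $d_y+d_\omega$ in $\gamma$.

**Proposition A.1.** *In this setting, the regret is $O(\mathfrak R)$ for a known system. For an unknown system, it is $O\big(LV^2\Gamma\sqrt T(d_ud_\omega+d_y+\log(1/\delta))\big)$ with probability at least $1-\delta$.*

*Proof.* In Section 5, replace $(y^K,\hat y,\Delta_y)$ by $(\omega^{\rm nat},\hat\omega,G_\omega-\widehat G_\omega)$. Run the induction of Lemma 5.1 and the regression of Lemma 5.3 on the stacked signals. It remains to replace the two uses of (3.2).

*Invertibility in Lemma 5.1.* It suffices that $\|\widehat G^{[0:h]}-G\|_1\le1/(2k)$. For an unknown system, this norm is at most $\epsilon\le1/(2k)$. For a known system it is at most $R_G/T$, which suffices unless $T<2kR_G$. In that case the regret is at most $LV^2T\lesssim\mathfrak R$.

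*Inequality (5.5).* Let $s$ equal $a-a^\pi$ up to time $T$ and vanish afterwards, so that $\|s\|_\infty\le5\gamma R_\star R$. Splitting $G$ at lag $h$ shows that the part of $Gs$ after time $T$ has Euclidean norm at most
$$(\sqrt h+T^{-1/2})R_G\|s\|_\infty\le\sqrt h\,W.$$
Invertibility then gives $\|a-a^\pi\|_2\le k(E+F+\sqrt h\,W)$. So (5.6) and Step 4 hold with $Z=\theta V\sqrt T+\sqrt h\,W$. This adds $O(L^2hW^2/\alpha)=O(\gamma^2\mathfrak R)$ to the regret, and the rest of the proof is unchanged. ∎
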